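# Random polytopes: the moments of their face numbers in every dimension

Claude

*Autonomous unpublished manuscript*

May and Smith showed that a non-empty polytope cut from $\mathbb R^n$ by $m>n$ hyperplanes in general position, with fair and independent inequality directions, has on average no more $k$-dimensional faces than a hypercube. Under the same assumptions, their bound is extended here to every moment of order $s\ge1$ other than $s=2$. For $s<2$, the $L^s$ norm of the number of $k$-dimensional faces is at most $c_s^{\,n-k}\binom nk$, where $c_s$ depends on $s$ alone and tends to $2$ as $s\to1$. For $s>2$, the worst case over all admissible distributions is found for every $m$, $n$ and $k$, up to a factor exponential in $n-k$. Its exact asymptotic value is found when $n$ is fixed and $m\to\infty$, and also when $n-k\le n/2$ is fixed and $m/n\to\infty$.

*Key words:* Random Polytopes, Hyperplane Arrangements, Face Numbers, Distribution-Free Bounds, Moments.

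## 1. Introduction

This paper asks how far the number of faces of a random feasible region can exceed its mean. May and Smith [12] computed that mean for regions with randomly directed constraints. It does not depend on the distribution of the hyperplanes, and for vertices it is at most $2^n$, however many constraints there are.

There are two reasons for going beyond the mean. First, an algorithm whose work is superlinear in the number of vertices is governed by a higher moment. Combining the mean with McMullen's upper bound [13] gives an estimate of such a moment that grows as a power of the number of constraints. Second, test problems are often passed through a rejection filter, and the mean says little about the rare polytopes that a filter may select. In both situations the dimension is large, so a useful bound must say how it depends on $n$.

We show that, in the May–Smith model, each moment of order $1\le s<2$ of the number of vertices is at most $C_s^n$, with $C_s$ depending only on $s$. For $s>2$ the bound must be multiplied by $(m/n)^{(s-2)\lfloor n/2\rfloor}$, and this factor cannot be reduced. Corresponding statements hold for faces of every dimension. The order of the second moment is not determined here.

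Section 2 recalls the model, and Section 3 proves three counting lemmas. The moment bounds, and their relation to earlier work, are given in Section 4. Section 5 finds the exact asymptotic worst case for $s>2$ when the dimension or the codimension is fixed.

## 2. The class of random polytopes

As in [12], a polytope is an intersection of finitely many closed half-spaces and may be unbounded. We take $m>n\ge2$ random hyperplanes $H_1,\dots,H_m$ in $\mathbb R^n$ and choose one side of each.

**Assumptions on the generating distribution**

(a) The feet of the perpendiculars from the origin to the hyperplanes have an absolutely continuous joint distribution.

(b) The sides are chosen by fair coin tosses, independent of each other and of the hyperplanes.

The random polytope $P$ is the intersection of the chosen half-spaces, conditioned to be non-empty. Its number of $k$-dimensional faces is $f_k$, and $\|f_k\|_s=(Ef_k^s)^{1/s}$.

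By (a), the hyperplanes are almost surely in *general position*: any $i\le n$ of them meet in a flat of codimension $i$, and no $n+1$ have a common point. They then divide space into
$$\Phi(m,n)=\sum_{i=0}^n\binom mi$$
closed *cells* [4]. Given the hyperplanes, $P$ is a uniformly chosen cell. Conversely, a small absolutely continuous perturbation of an arrangement in general position preserves its combinatorial type. Extremal questions about generating distributions are therefore questions about fixed arrangements.

We put $\Phi(m,n)=0$ for $n<0$ and note that
$$\Phi(m,n)=\Phi(m-1,n)+\Phi(m-1,n-1).\tag{1}$$
With $j=n-k$, Theorem 1 of [12] gives
$$Ef_k=2^j\binom mj\frac{\Phi(m-j,n-j)}{\Phi(m,n)}\le 2^j\binom nj,\tag{2}$$
and the bound is the limit as $m\to\infty$. By (1), $\Phi(m,n-j)\le2^j\Phi(m-j,n-j)$. Hence
$$\frac{\Phi(m,n-j)}{\Phi(m,n)}\le 2^j\binom nj\Big/\binom mj\qquad(1\le j\le n<m).\tag{3}$$

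It is convenient to index faces by codimension. For a cell $C$, let $\Delta_j(C)$ be the family of $j$-element sets $S$ such that $\bigcap_{i\in S}H_i$ meets $C$. By general position these sets correspond one-to-one with the faces of codimension $j$. We write
$$\varphi_j(C)=|\Delta_j(C)|,\qquad Y_j(C)=\varphi_j(C)\Big/\binom mj .$$

## 3. Three counting lemmas

Fix $s\ge1$. For $m\ge j\ge0$ let
$$M_j(m,n)=\max\sum_C Y_j(C)^s,$$
where the sum runs over all cells and the maximum over all arrangements of $m$ hyperplanes in general position in $\mathbb R^n$. Here any $n\ge0$ is allowed; $\mathbb R^0$ has one cell and its hyperplanes are empty. Clearly $M_j(m,n)\le2^m$, and $M_j(m,n)=0$ for $n<j$.

The first lemma deletes one hyperplane and averages over its choice. Edelsbrunner, Seidel and Sharir [6] used this device to count faces, and Aronov, Matoušek and Sharir [2] to count pairs of faces. We apply it to a convex function of $Y_j$.

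**Lemma 1.** *For $m>j$ and $n\ge1$,*
$$M_j(m,n)\le M_j(m-1,n)+M_j(m-1,n-1).$$

**Proof.** Let $Y^h(C)$ be the proportion of the $j$-element sets not containing $h$ that belong to $\Delta_j(C)$. Then $Y_j(C)$ is the average of $Y^h(C)$ over $h$. By Jensen's inequality it suffices to bound $\sum_CY^h(C)^s$ for each $h$.

Let $D$ be a cell of the arrangement without $H_h$. If $H_h$ does not divide $D$, its contribution is $Y_j(D)^s$. Otherwise $D$ splits into $C^+$ and $C^-$, which meet in a cell $F$ of the arrangement induced on $H_h$. A flat meets $D$ exactly when it meets at least one of $C^\pm$. By convexity, it meets $F$ exactly when it meets both. Thus
$$Y^h(C^+)+Y^h(C^-)=Y_j(D)+Y_j(F),\qquad Y_j(F)\le Y^h(C^\pm)\le Y_j(D).$$
Since $y^s$ is convex, $C^+$ and $C^-$ together contribute at most $Y_j(D)^s+Y_j(F)^s$. Both smaller arrangements are in general position, and summing over $D$ proves the lemma. ∎

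The second lemma compares small faces with faces of middle dimension. It is Seidel's argument [16] with the constants retained.

**Lemma 2.** *Let $C$ be a cell of at least $d$ hyperplanes in general position in $\mathbb R^d$, and let $b=\lfloor d/2\rfloor\le i\le d$. Then*
$$\varphi_i(C)\le2\binom{d-b}{i-b}\varphi_b(C).$$

**Proof.** The cell contains no line, so there is a linear function that is bounded below on it and constant on no edge. Every face has a unique lowest vertex and at most one highest vertex. Each vertex has $d$ edges, and each subset of them spans a face. If $\nu_a$ vertices have exactly $a$ descending edges, it follows that for every $0\le i\le d$,
$$\varphi_i=\sum_a\binom{d-a}{d-i}\nu_a,\qquad \varphi_i\ge\sum_a\binom{a}{d-i}\nu_a.\tag{4}$$
Now let $i\ge b$. For $a\le b$ we have $\binom{d-a}{d-i}\le\binom{d-a}{d-b}\binom{d-b}{d-i}$. For $a>b$ we have $a\ge d-b$, so $\binom{d-a}{d-i}\le\binom{a}{d-b}\binom{d-b}{d-i}$. By the two parts of (4) applied to $\varphi_b$, each range of $a$ contributes at most $\binom{d-b}{d-i}\varphi_b$ to $\varphi_i$. ∎

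The essential case is that of dimension $2j$, for which we put
$$A_j(m)=\max_{j\le p\le m}M_j(p,2j).$$
Note that $A_0(m)=1$ and $A_j(m)\ge M_j(j,2j)=2^j$.

Alternating Lemmas 1 and 2 loses a power of $j$ with each dimension removed. We instead remove half of the hyperplanes before invoking Lemma 2. The losses then come with compensating factorials.

**Lemma 3.** *Let $j\ge1$, $p\ge2j$, $p\le m\le2p$ and $B=3\cdot4^s$. Then*
$$A_j(m)\le\sum_{l=0}^j\frac{\bigl(Bj^{s+2}(p/j)^{2-s}\bigr)^l}{(l!)^{s+2}}\,A_{j-l}(p).$$

**Proof.** The term with $l=0$ is $A_j(p)$, so it suffices to bound $M_j(m',2j)$ for $p<m'\le2p$. Applying Lemma 1 a total of $m'-p\le p$ times gives
$$M_j(m',2j)\le\sum_{t=0}^j\binom pt M_j(p,2j-t).\tag{5}$$
The term with $t=0$ is at most $A_j(p)$.

For $1\le t\le j$ put $l=\lceil t/2\rceil$, $d=2j-t$ and $b=\lfloor d/2\rfloor=j-l$. Since $d-b\le j$, Lemma 2 gives $\varphi_j\le2j^l\varphi_b/l!$. Since $p\ge2j$, we also have $\binom pb/\binom pj\le(2j/p)^l$. Therefore
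$$M_j(p,d)\le\left(\frac{2(2j^2/p)^l}{l!}\right)^sM_b(p,d).$$
If $t=2l$, then $M_b(p,d)\le A_b(p)$. If $t=2l-1$, repeated use of Lemma 1 gives
$$M_b(p,2b+1)\le2^b+\sum_{i=b}^{p-1}M_b(i,2b)\le(p+1)A_b(p).$$
Finally,
$$\binom p{2l}+(p+1)\binom p{2l-1}\le\frac{(1+4l)p^{2l}}{(2l)!}\le\frac{(3p^2)^l}{(l!)^2}.$$
The terms of (5) with a given $l\ge1$ thus total at most
$$\frac{(3\cdot4^sj^{2s}p^{2-s})^l}{(l!)^{s+2}}\,A_{j-l}(p),$$
which is the stated term. ∎

To sum such series we use
$$\sum_{l\ge0}\frac{x^l}{(l!)^{s+2}}\le\Bigl(\sum_{l\ge0}\frac{x^{l/(s+2)}}{l!}\Bigr)^{s+2}=\exp\bigl((s+2)x^{1/(s+2)}\bigr),\qquad x\ge0.\tag{6}$$

## 4. Moments of random polytopes

Formula (2) was found independently by Berenguer (see [1]). Fukuda, Tamura and Tokuyama [8] proved the hypercube bound on the mean for arrangements that need not be in general position. Schneider [15] obtained sharp variance bounds for the special case of stationary Poisson hyperplanes. Goaoc and Welzl [9] used the zone theorem to bound the variance of the number of facets in fixed dimension.

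The closest earlier work is that of Aronov, Matoušek and Sharir [2]. In the present notation, their theorem says that $Ef_k^2=O((\log m)^{\lfloor n/2\rfloor-1})$ for fixed $n$. Aronov and Sharir [3] gave a related bound for the total complexity of a prescribed number of cells. These statements leave the dependence on $n$ unspecified, so they say nothing when $n$ grows with $m$. The next theorem applies to all $m$, $n$ and $k$ at once.

From here on,
$$0\le k<n,\qquad j=n-k,\qquad r=\min\{j,\lfloor n/2\rfloor\}.$$

**Theorem 1.** *There are numbers $c_s$, depending only on $s$, such that the following bounds hold for every random polytope in $\mathbb R^n$ generated by $m>n\ge2$ constraints under assumptions* (a), (b).

(i) *For $1\le s<2$,*
$$\|f_k\|_s\le c_s^{\,j}\binom nk .$$
*Moreover, one may take $c_1=2$, $c_s\to2$ as $s\to1$, and $c_s\le K(2-s)^{-2}$ with $K$ an absolute constant.*

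(ii) *For $s>2$,*
$$\|f_k\|_s\le c_s^{\,j}\binom nk\Bigl(\frac mn\Bigr)^{r(1-2/s)}.$$
*For each $m$ and $n$, some generating distribution satisfies the reverse inequality with $1/32$ in place of $c_s$.*

**Proof.** Put $\theta=\max\{2-s,0\}$.

*Step 1: dimension $2j$.* We show that there is a $\Lambda=\Lambda(s)\ge2$ such that
$$A_j(m)\le\Lambda^j(m/j)^{\theta j}\qquad(m\ge j\ge1).\tag{7}$$

Suppose first that $s>2$, and let $A^*(m)=\max_{b\le j}A_b(m)$. Take $p=2^ij$ with $i\ge1$. Lemma 3 applies to every $b$ with $1\le b\le j$, and its coefficients increase with $b$. By (6),
$$A^*(2^{i+1}j)\le A^*(2^ij)\exp\Bigl((s+2)B^{1/(s+2)}\,j\,2^{-i(s-2)/(s+2)}\Bigr).$$
The exponents form a convergent geometric series in $i$, and $A^*(2j)\le4^j$. This proves (7).

Suppose next that $s<2$. Take
$$\Lambda=eB(8/\theta)^{s+2}$$
and use induction on $m$, for all $j$ simultaneously. If $m\le4j$, then $A_j(m)\le16^j\le\Lambda^j$. Otherwise $p=\lceil m/2\rceil$ satisfies $p\ge2j$ and $m/p\ge5/3$. For $l<j$, the induction hypothesis and the inequality $(j/(j-l))^{j-l}\le e^l$ give
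$$A_{j-l}(p)\le\Lambda^{j-l}e^l(p/j)^{\theta(j-l)}.$$
This also holds for $l=j$. Lemma 3 and (6) now yield
$$A_j(m)\le\Lambda^j(p/j)^{\theta j}\exp\bigl((s+2)j(eB/\Lambda)^{1/(s+2)}\bigr)\le\Lambda^j(p/j)^{\theta j}e^{\theta j/2}.$$
Since $e^{1/2}<5/3\le m/p$, (7) follows.

*Step 2: dimension $n\ge2j$.* We claim that for $m\ge j$,
$$M_j(m,n)\le\Lambda^j\,\Phi(m,n-2j)^{1-\theta}\,\Phi(m,n-j)^{\theta}.\tag{8}$$
For $n=2j$ this follows from (7), because $(m/j)^j\le\Phi(m,j)$. For $m=j$ the left side is at most $2^j$. In the remaining cases it follows by induction on $m$ from Lemma 1, equation (1), and Hölder's inequality in the form
$$x^{1-\theta}y^\theta+z^{1-\theta}w^\theta\le(x+z)^{1-\theta}(y+w)^\theta .$$

Now let $m>n$ and put $\rho=2^j\binom nj/\binom mj$. Applying (3) in dimensions $n$ and $n-j$ gives
$$\Phi(m,n-j)\le\rho\,\Phi(m,n),\qquad\Phi(m,n-2j)\le\rho^2\,\Phi(m,n).$$
Hence, by (8),
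$$E\varphi_j^s\le\Lambda^j\binom mj^s\rho^{2-\theta}=\Lambda^j\Bigl(2^j\binom nj\Bigr)^s\rho^{2-\theta-s}.$$
For $s<2$ the last factor is $1$. For $s>2$ it is at most $(m/n)^{j(s-2)}$, because $j\le n/2$ implies $\binom mj/\binom nj\le(2m/n)^j$. Both upper bounds therefore hold for $j\le n/2$, with $2\Lambda^{1/s}$ as the constant.

*Step 3: dimension $n<2j$.* Here $r=\lfloor n/2\rfloor<j$. Lemma 2 gives $f_k\le2\binom{n-r}{j-r}\varphi_r$, and
$$2\binom{n-r}{j-r}\binom nr=2\binom nj\binom jr\le2^j\binom nk .$$
Applying Step 2 to $\varphi_r$, we obtain both upper bounds for all $k$, with $4\Lambda^{1/s}$ as the constant.

For $s<2$ let $c_s$ be the least admissible constant. Since $(s+2)/s\le2+\theta$ and $\theta^{-\theta}$ is bounded, $c_s\le4\Lambda^{1/s}\le K\theta^{-2}$. By (2), $c_s\ge c_1=2$. For $s\le3/2$, Hölder's inequality gives
$$\|f_k\|_s\le\|f_k\|_1^{1-\tau}\|f_k\|_{3/2}^{\tau},\qquad\tau=3(1-1/s).$$
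Thus $c_s\le2^{1-\tau}c_{3/2}^{\tau}$, which tends to $2$ as $s\to1$.

*Step 4: the reverse inequality.* Every cell has a vertex, so $f_k\ge\binom nk$. This settles the case $m\le4n$.

For larger $m$ we use the classical cyclic arrangement (see [14]). Identify $\mathbb R^n$ with the monic polynomials $g$ of degree $n$. Fix $t_1<\dots<t_m$ and let $H_i=\{g:g(t_i)=0\}$. These hyperplanes are in general position.

There are $\Phi(m,n-2r)$ sign vectors $\sigma$ for which $(\sigma_1,\dots,\sigma_m,+)$ has at most $n-2r$ changes of sign. Each is the sign vector of a monic polynomial $g_0$ of degree $n-2r$, any spare roots being placed to the left of $t_1$. For every $r$-element set $S$, the polynomial $g_0(t)\prod_{i\in S}(t-t_i)^2$ lies in the cell of $\sigma$ and on each $H_i$ with $i\in S$. Hence, for every $m>n$,
$$\Pr\Bigl\{\varphi_r=\binom mr\Bigr\}\ge\frac{\Phi(m,n-2r)}{\Phi(m,n)}.\tag{9}$$

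On this event, if $j=r$, then $f_k\ge\binom nk(m/n)^r$. If $j>r$, each face of codimension $r$ contains a $k$-dimensional face, and each of the latter lies in at most $2^j$ of the former. Then $f_k\ge2^{-j}(m/n)^r$, while $\binom nk\le4^j$.

For $m>4n$ we have $\Phi(m,n)\le\frac32\binom mn$ and $\binom m{n-2r}/\binom mn\ge(n/em)^{2r}$. In both cases, therefore,
$$\Pr\Bigl\{f_k\ge8^{-j}\binom nk\Bigl(\frac mn\Bigr)^r\Bigr\}\ge\frac23\Bigl(\frac n{em}\Bigr)^{2r}.\tag{10}$$
Since $(\tfrac23e^{-2r})^{1/s}\ge4^{-j}$, the reverse inequality follows. ∎

The case $s=1$ of Theorem 1 is the hypercube bound of May and Smith. Table 1 compares the resulting estimates for vertices. No attempt has been made to optimize the constants.

**Table 1.** Upper bounds on $Ef_0^s$, with $r=\lfloor n/2\rfloor$ and $C_s$ depending only on $s$

| Source | $1<s<2$ | $s>2$ |
|---|---|---|
| The mean and McMullen's bound | $C_s^n(m/n)^{(s-1)r}$ | $C_s^n(m/n)^{(s-1)r}$ |
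| These together with [2], for fixed $n$ | $O((\log m)^{(s-1)(r-1)})$ | $O(m^{(s-2)r}(\log m)^{r-1})$ |
| Theorem 1 | $C_s^n$ | $C_s^n(m/n)^{(s-2)r}$ |

The mean alone shows that $f_k\ge t^j\binom nk$ has probability at most $(2/t)^j$. It also allows a filter with acceptance probability $\alpha$ to inflate the expected number of faces by a factor $1/\alpha$. Theorem 1 improves both exponents.

**Corollary.** *Under the assumptions of Theorem 1, the following hold with absolute constants $K',K''>0$.*

(i) *For $t\ge e$,*
$$\Pr\Bigl\{f_k\ge t^j\binom nk\Bigr\}\le\Bigl(\frac{K'(\log t)^4}{t^2}\Bigr)^j.$$
*For each $n$, $k$ and $t$, some $m$ and some generating distribution make this probability at least $(K''/t^2)^j$.*

(ii) *For every event $G$ of probability $\alpha=e^{-\lambda j}$,*
$$E(f_k\mid G)\le\bigl(K'(1+\lambda)^2\bigr)^j\binom nk\,\alpha^{-1/2}.$$

**Proof.** (i) Markov's inequality bounds the probability by $(c_s/t)^{sj}$; take $s=2-1/\log t$. For the lower bound, take $m=\lceil n(8t)^{j/r}\rceil$ in (10).

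(ii) Hölder's inequality gives $E(f_k\mid G)\le\|f_k\|_s\,\alpha^{-1/s}$. Take $s=2-1/(1+\lambda)$, so that $\alpha^{-1/s}\le e^{j/2}\alpha^{-1/2}$. ∎

## 5. The worst case for moments above the second

Theorem 1 leaves a factor exponential in $j$ between the cyclic arrangement and the upper bound. We now remove that factor in two limiting regimes.

Let $U_k(m)$ be the greatest number of $k$-dimensional faces of a bounded $n$-dimensional polytope with $m$ facets. By the upper bound theorem ([13]; see [17, Section 8.4]), it is attained by every bounded simple polytope with $m$ facets of which any $\lfloor n/2\rfloor$ meet. It equals $\binom mj$ for $j\le n/2$, and in general
$$U_k(m)=\sum_{a=0}^n\binom{n-a}k\binom{m-n-1+a'}{a'},\qquad a'=\min\{a,n-a\}.\tag{11}$$

Roudneff [14] conjectured that cyclic arrangements have the most cells bounded by every hyperplane. Hernández and Montejano [10] proved an asymptotic form of this statement, and of its analogue for cells with $Y_j=1$. A moment involves cells of all sizes, but the cyclic arrangement remains asymptotically extremal.

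**Theorem 2.** *Fix $s>2$. The supremum of $Ef_k^s$ over all generating distributions satisfying* (a), (b) *is*
$$(1+o(1))\;U_k(m)^s\,\frac{\Phi(m,n-2r)}{\Phi(m,n)}$$
*in each of the following cases:*

(i) *$j$ is fixed and $m/n\to\infty$, uniformly in $n\ge2j$;*

(ii) *$n\ge2$ and $k<n$ are fixed and $m\to\infty$.*

The proof rests on the fact that two cells cannot touch many of the same flats. In the plane, two cells have at most four bounding lines in common, which is the basis of Canham's bound [5]. We extend this fact by an argument of van Kampen–Flores type. It uses the Borsuk–Ulam theorem, that an odd continuous map from $S^d$ to $\mathbb R^d$ has a zero (see [11]).

**Lemma 4.** *Let $C\ne C'$ be cells of an arrangement in general position in $\mathbb R^{2j}$, and let $W_1,\dots,W_j$ be disjoint five-element sets of indices. Then some set consisting of one index from each $W_i$ does not belong to $\Delta_j(C)\cap\Delta_j(C')$.*

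**Proof.** Suppose otherwise. Let $H_i=\{\ell_i=0\}$ with $\ell_i$ affine, and let $\sigma,\sigma'$ be the sign vectors of the two cells. Put $\ell_0\equiv1$ and $\sigma_0=\sigma'_0=+$.

In each $W_i$ choose a triple on which $\sigma\sigma'$ is constant. Call these triples *blocks*. A block is *even* if $\sigma=\sigma'$ on it and *odd* otherwise. If no triple is even, add the even block $\{0\}$. If no triple is odd, add an odd block $\{h\}$ with $\sigma_h\ne\sigma'_h$.

There are now $q\ge2$ disjoint blocks, containing $2j+q$ indices. The affine functions on $\mathbb R^{2j}$ form a space of dimension $2j+1$. Hence the relations $\sum\lambda_i\ell_i=0$ supported on the blocks form a space of dimension at least $q-1$.

On each block, the median of the numbers $\sigma_i\lambda_i$ is an odd continuous function of $\lambda$. We require all even blocks to have one median and all odd blocks to have one median. These are $q-2$ equations, so the Borsuk–Ulam theorem supplies a non-zero relation satisfying them. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that the even median is non-negative.

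Let $\tau=\sigma$ if the odd median is non-negative, and $\tau=\sigma'$ otherwise. The median of $\tau_i\lambda_i$ is then non-negative on every block. Thus $T=\{i:\tau_i\lambda_i<0\}$ has at most one index in each triple and none in an added block.

Extend $T$ to a set $S$ with one index in each triple. By supposition, $S$ defines a face of the cell with sign vector $\tau$. By general position, near a relative interior point of that face there is a point $x$ with $\tau_i\ell_i(x)<0$ for $i\in T$ and $\tau_i\ell_i(x)>0$ for all other $i$. But then $\sum\lambda_i\ell_i(x)>0$, a contradiction. ∎

**Proof of Theorem 2.** (i) The lower bound follows from (9). For the upper bound, we first show that
$$\limsup_{m\to\infty}M_j(m,2j)\le1.\tag{12}$$

Erdős [7] proved that a $j$-uniform hypergraph on $m$ vertices has $o(m^j)$ edges if it contains no complete $j$-partite hypergraph with parts of a given fixed size. By Lemma 4, any two cells in $\mathbb R^{2j}$ therefore satisfy
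$$|\Delta_j(C)\cap\Delta_j(C')|\le\delta_m\binom mj,$$
where $\delta_m\to0$ independently of the arrangement.

Fix $\eta>0$ and $s'\in(2,s)$. By (7), the number $Q$ of cells with $Y_j>\eta$ is at most $\eta^{-s}\Lambda(s)^j$. Inclusion–exclusion gives, for these cells,
$$\sum Y_j^s\le\sum Y_j\le1+\binom Q2\delta_m .$$
By (7) with exponent $s'$, the other cells contribute at most $\eta^{s-s'}\Lambda(s')^j$. Letting $m\to\infty$ and then $\eta\to0$ proves (12).

Given $\varepsilon>0$, choose $p\ge j$ so that $M_j(m,2j)\le1+\varepsilon$ for all $m\ge p$. Then, for $m\ge p$ and $n\ge2j$,
$$M_j(m,n)\le(1+\varepsilon)\Phi(m,n-2j)+2^p\,\Phi(m,n-2j-1).$$
Indeed, this holds when $n=2j$ or $m=p$, and the other cases follow by induction from Lemma 1 and (1). By (3), the last term is at most $2^{p+1}(n/m)\Phi(m,n-2j)$. Multiplying by $\binom mj^s/\Phi(m,n)$ completes the proof of (i).

(ii) In view of (i), we may assume $j>r=\lfloor n/2\rfloor$. Let
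$$u=\sum_{a\in\{r,\,n-r\}}\binom{n-a}k,$$
the sum having one term when $n$ is even. By (11), $U_k(m)\sim u\binom mr$. By (4), $\nu_a\le\varphi_{\min\{a,n-a\}}$, and so
$$f_k\le u\,\varphi_r+O\Bigl(\sum_{i<r}\varphi_i\Bigr).$$
Theorem 1 gives $\|\varphi_i\|_s=o(m^{r(1-2/s)})$ for $1\le i<r$, and $\varphi_0=1$. The upper bound now follows from Minkowski's inequality and part (i), applied to $\varphi_r$.

For the lower bound we need bounded cells. Among the polynomials of degree at most $n$, take the affine space
$$\sum_{i=1}^{n+1}w_i\,g(t_i)=1,$$
with the hyperplanes $g(t_i)=0$. For generic positive $w_i$, they are in general position.

There are $\Phi(m-n-1,n-2r)$ sign vectors that begin with $n+1$ plus signs and have at most $n-2r$ changes. Each is realized by a polynomial $g_0$ of degree at most $n-2r$. Its cell is bounded, because $0\le g(t_i)\le1/w_i$ there for $i\le n+1$. For every $r$-element set $S$, the cell contains a positive multiple of $g_0(t)\prod_{i\in S}(t-t_i)^2$. It therefore has exactly $U_k(m)$ faces of dimension $k$. Since $\Phi(m-n-1,n-2r)\sim\Phi(m,n-2r)$, the result follows. ∎

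For example, for fixed even $n$ and $s>2$, the largest possible $s$th moment of the number of vertices is asymptotic to
$$\frac{n!}{\bigl((n/2)!\bigr)^s}\;m^{(s-2)n/2}.$$

## 6. Conclusions

Three questions about the May–Smith model have been answered. First, the hypercube bound extends from the mean to every moment of order below two, with only the base of the exponential changed. Second, above order two the moments can grow with the number of constraints, and their worst growth is determined in every dimension up to a factor exponential in $n-k$. Third, in the two regimes of Theorem 2 the cyclic arrangement is asymptotically the worst case. There, to leading order, the whole moment comes from the rare polytopes that attain McMullen's bound.

The constants in Theorem 1 obtained by this method become unbounded as $s\to2$. We have not decided whether $Ef_0^2\le K^n$ holds for an absolute constant $K$.
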